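\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Distributed $n$-player approachability with coupled rewards: a characterization and the cost of coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $n$ players repeatedly plays a finite vector-payoff game against an adversary. Each reward may depend on all actions. The players randomize independently and exchange only their average allocations, through the doubly averaging dynamics of Bauso and Notarstefano, with doubly stochastic weights on a jointly connected graph. We prove that the team can approach a closed set exactly when it could do so under full information. On a fixed network, the worst-case error over finite games with rewards in the unit ball of $\R^d$, $d\ge2$, and over approachable convex targets is of order $t^{-1/2}$ if some player is a neighbor of everyone, and of order $t^{-1/3}$ otherwise. The games that force the slower rate grow with the horizon. In each fixed game, every approachable polyhedron, such as an approachable core, can be approached at rate $t^{-1/2}$ up to logarithmic factors.
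\end{abstract}

\section{Introduction}

Bauso and Notarstefano \cite{BN} introduced an allocation process in which each player averages its running allocation with those of its neighbors and then adds a new reward vector. They showed that the allocations reach consensus in a convex target when each player, alone in a game of its own, can satisfy Blackwell's condition for that target. We study the same process when rewards are produced jointly. The difficulty is that averaging gives only approximate agreement, while a good joint action may depend discontinuously on the state.

\noindent{\bf Motivations.} Coalitions form because their members can achieve together what they cannot achieve separately. One would therefore like to know which targets a network of players can enforce jointly, and how fast. Applying Blackwell's projection rule locally does not settle this: it can produce consensus outside an approachable core (Section~\ref{sec:example}).

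\noindent{\bf Highlights of contributions.} We consider finite games under the network assumptions of \cite{BN}.
\begin{itemize}
\item A closed set, convex or not, is approachable over the network if and only if it is approachable by fully informed players who randomize independently (Theorem~\ref{thm:char}).
\item For convex targets and fixed weights, the best rate that is uniform over games with bounded rewards in a fixed dimension $d\ge2$ is $t^{-1/2}$ if some player is a neighbor of everyone, and $t^{-1/3}$ otherwise (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound allows unlimited memory and private randomization, but no messages other than the allocations.
\item For a fixed game and an approachable polyhedral target, Blackwell's rate $t^{-1/2}$ is recovered up to logarithms (Theorem~\ref{thm:core}). The main step is a convex potential along whose gradient any prescribed bounded semialgebraic map becomes locally Lipschitz, after a small shift (Lemma~\ref{lem:pot}).
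\end{itemize}

\noindent{\bf Related literature.} Approachability is due to Blackwell \cite{Bl}. Hou \cite{Hou} and Spinat \cite{Sp} characterized the closed sets approachable by one player; see also \cite{Te}. Our necessity proof follows their argument. Collina, Fullerton, Liu and Weinberg \cite[Theorem 5.7]{CFLW} characterized the compact convex sets approachable by several players without shared randomness. Their players all observe the opponent's past actions and so compute the same direction. Delayed observations are treated in \cite{LL}. Allocation processes converging to the core appear in \cite{Le}, and distributed ones in \cite{NB,RG}, where players choose their proposals directly.

We borrow shifted grids from dimension theory \cite{Os}, repeated private coin tossing from Ben-Or's agreement protocol \cite{BO}, chains of indistinguishable executions from distributed computing \cite{FLP}, and potential-based strategies from \cite{HM}. Lemma~\ref{lem:pot} rests on the Lipschitz stratifications of Mostowski \cite{Mo} and Parusi\'nski \cite{P88,P94}.

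Section~\ref{sec:model} gives the model, Section~\ref{sec:results} the results, Section~\ref{sec:example} an example and Section~\ref{sec:conc} the conclusions. Proofs are in the Appendix.

\noindent{\bf Notation.} We write $x'$, $[x]_j$ and $\|x\|$ for the transpose, $j$th coordinate and Euclidean norm of $x$, and $\dist(x,X)$ for its distance from $X$. The closed unit ball of $\R^d$ is $\mathbb B$, and $\Delta(S)$ is the set of distributions on $S$. The letter $C$ denotes a constant whose value may change between occurrences.

\section{Distributed allocation with coupled rewards}\label{sec:model}

Player $i\in N=\{1,\dots,n\}$ has a finite action set $S_i$, and the adversary has a finite action set $S_0$. At each time $t\ge0$ they act simultaneously, and player $i$ receives
\[
x_i(t+1)=\phi_i(s_1,\dots,s_n,s_0)\in\R^d .
\]
Starting from arbitrary fixed values, the allocations follow the dynamics of \cite{BN}:
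\begin{equation}\label{dyn}
\hat x_i(t+1)=\frac{t}{t+1}w_i(t)+\frac1{t+1}x_i(t+1),\qquad
w_i(t)=\sum_j a^i_j(t)\hat x_j(t).
\end{equation}
Player $j$ is a \emph{neighbor} of $i$ at time $t$ if $a^i_j(t)>0$. Set
\[
x_b(t)=\frac1n\sum_i x_i(t),\qquad z(t)=\sum_{s=1}^t x_b(s),\qquad z_i(t)=t\hat x_i(t).
\]

A \emph{local} strategy may use the player's own past actions and the allocations and weights of its neighbors up to the current time. A \emph{full information} strategy may use all past actions. In both cases the players know the game and the target, and their random devices are private and independent. By Kuhn's theorem, their next actions are independent given the past actions. The adversary sees all past actions.

A strategy profile \emph{$\varepsilon$-approaches} a closed set $X$ if there is $t_0$ such that, against every adversary,
\[
\mathbb P\Big(\sup_{t\ge t_0}\dist(z(t)/t,X)>\varepsilon\Big)\le\varepsilon .
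\]
We call $X$ \emph{approachable} if for each $\varepsilon>0$ some full information profile $\varepsilon$-approaches it. We call it \emph{distributedly approachable} if one local profile does so for all $\varepsilon>0$.

{\bf Problem.} Characterize the distributedly approachable sets, and find the best rate of decay of
\[
\err(t)=\E\max_i\dist(\hat x_i(t),X).
\]

\subsection{Motivations}
For $d=n$, the coordinates are the players' shares. The core of a transferable utility game $\eta$ is then the polytope defined by $\sum_{j\in N}[x]_j=\eta_N$ and $\sum_{j\in S}[x]_j\ge\eta_S$ for $S\subset N$. The adversarial model of \cite{BN} is the case in which $\phi_i$ depends only on $s_i$ and $s_0$. Our model also covers revenues that require several players to take matching actions.

\subsection{Main assumptions}
The following hold throughout. The first two are those of \cite{BN}.

\begin{assumption}
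The matrices $A(t)=(a^i_j(t))$ are doubly stochastic, have positive diagonals, and have all their positive entries at least $\alpha>0$.
\end{assumption}
\begin{assumption}
For some $Q\ge1$, the union of the neighbor graphs over each interval $[kQ,(k+1)Q)$ is strongly connected.
\end{assumption}
\begin{assumption}
All rewards lie in $\mathbb B$.
\end{assumption}

Products of such matrices converge geometrically to the uniform matrix, at a rate depending only on $n,Q,\alpha$ \cite{NO}. Hence there is an integer $\tau\ge1$ with
\begin{equation}\label{tau}
\sum_{s=1}^t\sum_j\Big|[A(t-1)\cdots A(s)]_{ij}-\frac1n\Big|\le\tau\quad\text{for all }i,t,
\end{equation}
where the empty product is the identity. We assume that the players know such a $\tau$.

\section{Main results}\label{sec:results}

\subsection{Approachability and consensus}
Consensus holds whatever the players do.

\begin{lemma}\label{lem:cons}
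For all $i,t$, both $\|z_i(t)-z(t)\|$ and $\|tw_i(t)-z(t)\|$ are at most $\tau$.
\end{lemma}

Extend $\phi=\frac1n\sum_i\phi_i$ multilinearly to $\mathcal P=\prod_{i\in N}\Delta(S_i)$, and define
\[
v(\lambda)=\min_{p\in\mathcal P}\max_{s_0}\lambda'\phi(p,s_0).
\]
This function is positively homogeneous and $1$-Lipschitz. Fix a semialgebraic selection $p(\lambda)$ of minimizers. A nonempty compact set $Y\subseteq\mathbb B$ is a \emph{B-set} if $v(w-y)\le(w-y)'y$ whenever $w\in\R^d$ and $y$ is a nearest point of $Y$ to $w$. Taking $y$ to maximize $\lambda'y$ and $w=y+\lambda$ shows that every B-set satisfies
\begin{equation}\label{half}
v(\lambda)\le\max_{y\in Y}\lambda'y\quad\text{for all }\lambda .
\end{equation}
For convex $Y$, (\ref{half}) is equivalent to the B-set inequality.

\begin{theorem}\label{thm:char}
For a closed set $X\subseteq\R^d$, the following are equivalent: (i) $X$ is distributedly approachable; (ii) $X$ is approachable; (iii) $X$ contains a B-set.
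\end{theorem}

By Lemma~\ref{lem:cons}, in this case all allocations approach $X$ almost surely and their differences tend to zero. The strategies use only $w_i(\cdot)$, the clock and private coins.

Exact agreement comes from rounding. For integers $0\le k<K$, let $\rd_k(x)$ round each coordinate of $x$ down to the set $3\tau(k+K\mathbb Z)$.

\begin{lemma}\label{lem:round}
On any ball of radius $\tau$, the map $\rd_k$ is constant for all but at most $d$ values of $k$.
\end{lemma}

\subsection{Worst-case rates}
When $A(t)=A$ is constant, a \emph{hub} is a player who is a neighbor of every player.

\begin{theorem}\label{thm:upper}
Let $X$ be closed, convex and approachable. Some local profile guarantees $\err(t)\le C(\tau/t)^{1/3}$ for all $t\ge1$. If $A$ is constant and has a hub, some local profile guarantees $\err(t)\le C(\tau/t)^{1/2}$. Here $C$ depends only on $d$.
\end{theorem}

The first strategy uses the following \emph{sweep}. Divide time into epochs $[T,2T)$, with $T$ a power of two. Divide each epoch into blocks of $K\tau$ rounds, truncating the last, and each block into $K$ groups of $\tau$ rounds. During group $k$ of a block starting at $t_0$, player $i$ uses the \emph{center} $c_i=\rd_k(t_0w_i(t_0))$. By Lemmas~\ref{lem:cons} and~\ref{lem:round},
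\begin{equation}\label{sweep}
\|c_i-z(t)\|\le D:=5\sqrt d\,K\tau ,
\end{equation}
and the centers differ in at most $d(T/K+\tau)$ rounds of the epoch.

\begin{theorem}\label{thm:lower}
Let $A$ be constant and have no hub. For every integer $T\ge1000$ there is a finite game with $d=2$ in which $X=\{0\}$ is approachable, but against every local profile some adversary forces
\[
\err(T)\ge T^{-1/3}/150 .
\]
\end{theorem}

On every network the worst case is at least of order $T^{-1/2}$. Indeed, let all rewards equal the $\pm1$ outcome of matching pennies between player~1 and the adversary. Then $\{0\}$ is approachable, and a uniformly random adversary makes $z$ a simple random walk. This gives a dichotomy.

\begin{corollary}
Fix $A$ and $d\ge2$. The minimax value of $\err(T)$ under local strategies, maximized over finite games and approachable closed convex targets, is $\Theta(T^{-1/2})$ if $A$ has a hub and $\Theta(T^{-1/3})$ otherwise.
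\end{corollary}

For instance, the four-player cycle simulated in \cite{BN} has no hub.

\subsection{Polyhedral targets in a fixed game}
The game in Theorem~\ref{thm:lower} depends on $T$. In a fixed game, the discontinuities of $p(\cdot)$ have a finite description, which the next lemma exploits.

\begin{lemma}\label{lem:pot}
Let $q$ be a bounded semialgebraic map from $\R^m$ to a Euclidean space. There are $C$, depending on $q$, and $b$, depending only on $m$, such that for all sufficiently small $\delta>0$ there is a convex $G:\R^m\to\R$ with these properties.
\begin{enumerate}
\item[(a)] $\nabla G$ is $1$-Lipschitz with values in $[0,1]^m$, and $\big|G(u)-\sum_j\max([u]_j,0)\big|\le\log^b(1/\delta)$.
\item[(b)] For every $c\in\R^m$ there is $h_c$ with $\|h_c\|\le C\delta$ such that $u\mapsto q(\nabla G(u)+h_c)$ is $1$-Lipschitz on the closed unit ball around $c$.
\end{enumerate}
\end{lemma}

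\begin{theorem}\label{thm:core}
Fix a finite game and an approachable polyhedron $X$ defined by $m$ inequalities. Some local profile guarantees
\[
\err(t)\le C\sqrt{\tau/t}\,\log^b(t+2)\quad\text{for all }t\ge1,
\]
where $b$ depends only on $m$, and $C$ only on the game and $X$.
\end{theorem}

Matching pennies shows that the exponent $1/2$ cannot be improved in general.

\section{An example}\label{sec:example}
Two players vote on who receives an indivisible unit of revenue. There is no adversary. If both vote for $j$, both rewards equal the $j$th unit vector. Otherwise the revenue is lost and each player records a claim on the other: $x_1=-x_2=(\frac12,-\frac12)'$. With $\eta_{\{1\}}=\eta_{\{2\}}=\frac12$ and $\eta_N=1$, the core is the point $y=(\frac12,\frac12)'$. It is a B-set, since $v(\lambda)=\min\{[\lambda]_1,[\lambda]_2,0\}\le\lambda'y$.

Let each player put weight $3/4$ on itself and $1/4$ on the other, and let $\hat x_i(0)$ be the $i$th unit vector. Suppose that player $i$ follows the projection rule, playing its part of $p(w_i(t)-y)$. By induction, each player always sees itself ahead and votes for the other, and
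\[
z_1(t)=-z_2(t)=(1-2^{-t})(1,-1)'.
\]
The allocations reach consensus at the origin, and all revenue is lost. By Theorem~\ref{thm:char}, the same observations $w_i(\cdot)$ suffice to reach the core.

\section{Conclusions}\label{sec:conc}
Exchanging allocations is enough to approach every closed set that a fully informed, independently randomizing team can approach. Without a hub, the uniform exponent for convex targets in dimension at least two drops from $1/2$ to $1/3$. For a polyhedron in a fixed game, the exponent $1/2$ is recovered up to logarithms. We have not determined the optimal rate for nonconvex targets or whether the logarithms are needed, and we make no claim of computational efficiency.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:cons}}
By (\ref{dyn}), $z_i(t+1)=\sum_ja^i_j(t)z_j(t)+x_i(t+1)$ and $z_i(0)=0$. Unrolling this recursion and using (\ref{tau}) gives the first bound. The second follows because $tw_i(t)$ is a convex combination of the $z_j(t)$.

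\subsection*{Proof of Lemma \ref{lem:round}}
Each coordinate ranges over an interval of length $2\tau$. This interval contains at most one multiple of $3\tau$, which belongs to exactly one of the $K$ grids. So each coordinate excludes at most one value of $k$.

\subsection*{Proof of Theorem \ref{thm:char}}
Fully informed players can simulate local ones, so (i) implies (ii).

\emph{(ii) implies (iii).} Since $z(t)/t\in\mathbb B$, compactness shows that $X\cap\mathbb B$ is approachable. The intersection of a chain of compact approachable sets is approachable, because each of its neighborhoods contains a member of the chain. By Zorn's lemma there is a minimal compact approachable $Y\subseteq X\cap\mathbb B$.

Suppose that $Y$ is not a B-set. Then there are $w$, a nearest point $y\in Y$ and $\gamma\in(0,1]$ such that $\lambda=w-y$ satisfies $v(\lambda)\ge\lambda'y+2\gamma$. From a large time $t$, let the adversary maximize the conditional expectation of $\lambda'x_b$ for $\lceil\gamma t/8\rceil$ rounds. By Azuma's inequality, with conditional probability at least $1/2$ the mean reward $u$ of these rounds satisfies $\lambda'(u-y)\ge\gamma$. Their weight $h$ in the new average lies in $[\gamma/16,\gamma/4]$, so
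\[
\|y+h(u-y)-w\|^2\le\|\lambda\|^2-2h\gamma+4h^2\le\|\lambda\|^2-\gamma^2/16 .
\]
Thus $y+h(u-y)$ is at distance at least $3\theta$ from $Y$, for some $\theta>0$ independent of $t$. If $\|z(t)/t-y\|\le2\theta$, the new average is at distance at least $\theta$ from $Y$.

Take a profile that $\varepsilon$-approaches $Y$, with $\varepsilon<\min(\theta,1/3)$ and $t_0$ large. Any adversary can switch to the above play at the first $t\ge t_0$ with $\|z(t)/t-y\|\le2\theta$. So such a time exists with probability at most $2\varepsilon$. The profile therefore $3\varepsilon$-approaches $\{\tilde y\in Y:\|\tilde y-y\|\ge\theta\}$. This contradicts minimality.

\emph{(iii) implies (i).} Let $Y\subseteq X$ be a B-set. For $R>0$ put
\[
f(x)=\sqrt{\|x\|^2+R^2},\qquad \Phi(t)=\min_{y\in Y}f(z(t)-ty).
\]
Then $|\Phi(t+1)-\Phi(t)|\le2$ and $0\le\Phi(t)-\dist(z(t),tY)\le R$. Also
\begin{equation}\label{taylor}
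f(x+\Delta)\le f(x)+\frac{x'\Delta}{f(x)}+\frac{\|\Delta\|^2}{2R}.
\end{equation}

In the epoch $[T,2T)$ take $J=\lceil T^{1/10}\rceil$ and $R=J^9$. Divide the epoch into blocks of $J^6$ rounds, and each block into $J$ periods of $J^5$ rounds, truncating at $2T$. Let $M(t)$ be the maximum of $\Phi$ so far in the current block. Replacing $z(t)$ by $tw_i(t)$, player $i$ computes an estimate $M_i(t)$ with error at most $\tau$.

To \emph{draw} at time $s$, player $i$ chooses $k\in\{0,\dots,d\}$ uniformly and computes $c=\rd_k(sw_i(s))$ with $K=d+1$. It picks $y\in Y$ minimizing $\|c-sy\|$, by a common tie-breaking rule, and plays its part of $p(c-sy)$ until its next draw. Everyone draws at the start of a block. At the start of each later period, player $i$ draws if and only if $M_i$ rose by more than $J^4$ during the preceding period.

Call a draw by all players \emph{joint}, and call it \emph{successful} if all obtain the same $c$. By Lemma~\ref{lem:round}, a joint draw succeeds with conditional probability at least $(d+1)^{-n}$.

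Let $\zeta(t)$ be $x_b(t)$ minus its expectation given the players' current mixed actions and the adversary's action. These are martingale differences of norm at most $2$. Consider two events:
\begin{itemize}
\item every sum of consecutive $\zeta(t)$ within a block has norm at most $J^4/2$;
\item no block begins with $\lceil\sqrt J\rceil$ unsuccessful joint draws.
\end{itemize}
They fail with probabilities at most $2dT^2e^{-J^2/(32d)}$, by Azuma's inequality, and $T(1-(d+1)^{-n})^{\sqrt J}$. For large $T$ the sum is at most $1/T$. Assume both events hold.

Suppose a joint draw succeeds at time $s$, and put $\lambda=c-sy$. Then $v(\lambda)\le\lambda'y$ and $\|c-z(s)\|\le D$, where $D$ is the constant in (\ref{sweep}) with $K=d+1$. Until the next draw, $\Delta=\sum_{l=s+1}^t(x_b(l)-y)$ satisfies $\lambda'\Delta\le\|\lambda\|J^4/2$ and $\|\Delta\|\le2J^6$. By (\ref{taylor}), for large $T$,
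\[
\Phi(t)\le f(\lambda+\Delta)+D\le\Phi(s)+2D+J^4/2+2J^3\le\Phi(s)+J^4-2\tau .
\]
So no $M_i$ rises by more than $J^4$, and nobody draws again in this block.

Call a period \emph{costly} if $M$ rises by more than $J^4+2\tau$ during it. A costly period either ends the block or is followed by a joint draw. Hence each block has at most $\lceil\sqrt J\rceil$ costly periods, and within it $M$ rises by at most
\[
2J^5\lceil\sqrt J\rceil+J(J^4+2\tau)\le CJ^{11/2}.
\]
Summing over blocks gives, for $T\le t\le2T$,
\[
\dist(z(t),tY)\le\dist(z(T),TY)+CT^{19/20}.
\]
Thus, for every large power of two $T_1$, with probability at least $1-2/T_1$ we have $\dist(z(t),tY)\le2T_1+Ct^{19/20}$ for all $t\ge T_1$. This bound is uniform over adversaries, which proves (i).

\subsection*{Proof of Theorem \ref{thm:upper}}
By Theorem~\ref{thm:char}, the convex set $Y=X\cap\mathbb B$ satisfies (\ref{half}). Let $\lambda_t(c)$ be $c$ minus its projection on $tY$. This map is $1$-Lipschitz. Player $i$ plays its part of $p(\lambda_t(c_i))$, with $c_i$ given by the sweep. Define $\Phi$ as above and write $\lambda=\lambda_t(z(t))=z(t)-ty$.

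If all centers equal $c$, then for every $s_0$,
\[
\lambda'\phi(p(\lambda_t(c)),s_0)\le v(\lambda_t(c))+D\le v(\lambda)+2D\le\lambda'y+2D .
\]
By (\ref{taylor}) with $\Delta=x_b(t+1)-y$, the expected increase of $\Phi$ is then at most $(2D+2)/R$. In any other round it is at most $2$. So within an epoch $\E\dist(z(t),tY)$ increases by at most
\[
R+T(2D+2)/R+2d(T/K+\tau).
\]
For $T\ge\tau$ take $K=\lceil(T/\tau)^{1/3}\rceil$ and $R=\tau^{1/3}T^{2/3}$. The increase is then at most $C\tau^{1/3}T^{2/3}$. For earlier epochs use $\dist(z(t),tY)\le2t$. Sum over epochs, divide by $t$ and apply Lemma~\ref{lem:cons}. For $t<\tau$, the trivial bound $\err(t)\le2$ suffices.

If $j$ is a hub, all players instead use the center $z_j(t)$. The centers never differ, $D$ can be replaced by $\tau$, and $R=\sqrt{\tau T}$ gives the second bound.

\subsection*{Proof of Theorem \ref{thm:lower}}
We use rewards of norm at most $12$ and rescale at the end.

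\emph{The game.} Each $S_i$, $i\in N$, is the same set $S$ of $4T$ equally spaced unit vectors in $\R^2$. Write $\omega^\perp$ for $\omega$ rotated by a right angle. The adversary may idle, making all rewards zero. Otherwise it chooses $\beta\in\{\pm1\}^n$, $e\in S$ and $\xi\in\Xi$, and
\[
x_i=\begin{cases}\xi_i+\beta_i\omega^\perp-\omega/T&\text{if all players choose }\omega,\\
\xi_i+10e&\text{if the players are not unanimous.}\end{cases}
\]
To define $\Xi$, consider the profiles $(g_i)$ that are zero or of the form $g_i=(\beta_i-\frac1n\sum_j\beta_j)\omega^\perp$. For each of them, $\Xi$ contains the two profiles
\[
\xi_i=-\sum_ja^i_jg_j\qquad\text{and}\qquad\xi_i=g_i-\sum_ja^i_jg_j .
\]
Thus $\Xi$ is finite, $\sum_i\xi_i=0$ and $\|\xi_i\|\le2$. When $z_i-z=g_i$, averaging followed by the first choice \emph{resets} every $z_i$ to $z$. The second choice \emph{cancels} the averaging.

For a unit vector $\lambda$, unanimity on the nearest $\omega$ gives $\lambda'x_b\le0$, because $\tan(\pi/(4T))\le1/T$. So $\{0\}$ is a B-set and is approachable.

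\emph{Scenarios.} Fix a local profile, in behavioral form. Put $R=T^{2/3}$ and $B=\lceil\sqrt{4R+1}\rceil+1\le5T^{1/3}$. The adversary plays in phases of at most $B$ rounds. It resets in the first round of a phase and cancels in the others. The vector $\beta$ will be nonconstant in at most one round of a phase, so $(z_i-z)$ always has the required form.

Consider a phase starting at $z$ with $\|z\|\le R$. Let $u$ be a unit vector with $z=\|z\|u$, and fix $e\in S$ with $u'e\ge1/2$.

A \emph{scenario of length $k$} is an $n$-tuple of words $\beta^i\in\{\pm1\}^k$ that agree outside at most one position. Suppose $\omega_1,\dots,\omega_k$ have been defined. A scenario determines the history in which the adversary uses these signs and the players are unanimous on $\omega_1,\dots,\omega_k$. After $j$ rounds of this history, $1\le j\le k$,
\[
z_i=z+\sum_{l\le j}(\beta^i_l\omega_l^\perp-\omega_l/T).
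\]
Call the scenario \emph{calm} if, after this history, there is an action to which every player gives probability greater than $1/2$.

Any two scenarios of length $k$ are joined by a chain of scenarios in which each step changes one word. Indeed, one can change the positions one at a time, and within a position the players one at a time. Changing $\beta^j$ changes only the trajectory of $z_j$. Since $j$ is not a hub, some player does not observe this change and keeps the same mixed action. Hence, if all scenarios of length $k$ are calm, their majority actions coincide. In that case call the common action $\omega_{k+1}$.

Starting from length zero, let $k$ be the first length below $B$ with a scenario that is not calm, or $k=B$ if there is none. Put $\sigma=\sum_{l\le k}|u'\omega_l^\perp|$. The adversary follows one of three plans, with $\operatorname{sign}0=1$.
\begin{enumerate}
\item If $\sigma\ge1$, it uses $\beta^i_l=\operatorname{sign}(u'\omega_l^\perp)$ for $k$ rounds.
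\item If $\sigma<1$ and $k<B$, it follows a scenario that is not calm, then plays one more round with all signs $+1$.
\item If $\sigma<1$ and $k=B$, it uses $\beta^i_l=\operatorname{sign}((u^\perp)'\omega_l^\perp)$ for $B$ rounds.
\end{enumerate}
The phase also ends at once if, in a round $l\le k$, the players are not unanimous on $\omega_l$. Call such a round, and the extra round of plan~2, \emph{critical}.

\emph{The gain in a phase.} We first omit the terms $-\omega/T$ and show that $\|z\|$ increases by at least $1$ in expectation. If plan~1 ends without a critical round, the displacement along $u$ is $\sigma\ge1$. If plan~3 does, the displacement is at least $-1$ along $u$ and at least $B-1$ along $u^\perp$. The new squared norm is then at least
\[
\|z\|^2-2\|z\|+(B-1)^2\ge(\|z\|+1)^2 .
\]

Conditional on a given round being critical, the players fail to be unanimous with probability at least $1/2$. For $l\le k$, let $\varepsilon_i<1/2$ be the probability that player $i$ departs from $\omega_l$. Unanimity on another action has probability at most $\varepsilon_1\varepsilon_2$, whereas disagreement has probability at least $\varepsilon_1(1-\varepsilon_2)$. In the extra round of plan~2, the claim is immediate if player~1 gives no action probability above $1/2$. Otherwise some action has probabilities $\pi_1>1/2\ge\pi_j$ for players $1$ and $j$. These two agree with probability at most $\pi_1\pi_j+(1-\pi_1)(1-\pi_j)\le1/2$.

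Before a critical round, the displacement along $u$ is at least $-1$. That round adds at least $5$ under disagreement and at least $-1$ otherwise. The conditional expected gain is therefore at least $-1+\frac52-\frac12=1$, as claimed.

\emph{Conclusion.} The adversary plays $\lfloor T/B\rfloor$ phases, stopping early if $\|z\|>R$ at the start of a phase, and then idles. The omitted terms cost at most $1$ in total. If $\pi$ is the probability of stopping early, then
\[
\E\|z(T)\|\ge\max\{\pi R,\ (1-\pi)\lfloor T/B\rfloor-1\}\ge T^{2/3}/10-2 .
\]
Divide the rewards by $12$ and use $\max_i\|\hat x_i(T)\|\ge\|z(T)\|/T$. For $T\ge1000$ this gives the stated bound.

\subsection*{Proof of Lemma \ref{lem:pot}}
The notation in this proof is local, and constants do not depend on $\delta$. For a vector field $V$, put $\|V\|_L=\sup\|V\|+\operatorname{Lip}V$. We use three published facts.

\begin{itemize}
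\item[(F1)] \cite[Section 2]{P94} Let $g$ be a bounded subanalytic function that is analytic on a bounded open subanalytic set $U\subset\R^m$. There is a subanalytic stratification of $\R^m$ such that $|Dg\cdot V|\le C(\operatorname{Lip}V)|g|$ on $U$ for every Lipschitz field $V$ tangent to the strata.
\item[(F2)] \cite{P94}, \cite[Proposition 1.5]{P88} A compact subanalytic set $Z$ has a Lipschitz stratification into analytic manifolds, compatible with any finite family of compact subanalytic subsets. Let $Z_k$ be the closed union of the strata of dimension at most $k$. If $Z_{k-1}\subseteq W\subseteq Z_k$, every Lipschitz field $V$ on $W$ tangent to the strata extends to such a field on $Z_k$ with norm at most $C\|V\|_L$. It then extends coordinatewise to $\R^m$.
\item[(F3)] \cite[Chapter 5]{YC} The part of a compact subanalytic set of dimension $k$ inside any ball of radius $s$ is covered by $C(s/\rho)^k$ balls of radius $\rho\le s$. In particular, its Hausdorff measure $\mathcal H^k$ is at most $Cs^k$.
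\end{itemize}

The map $q$ is analytic on a dense open semialgebraic subset $U$ of $(-1,2)^m$. Apply (F1) to each of its components. Let $Z\subset[-1,2]^m$ consist of the complement of $U$, the facets of $[0,1]^m$, and the parts in $[-1,2]^m$ of all resulting strata of dimension below $m$. Stratify $Z$ by (F2), compatibly with the skeleta of those stratifications, with the facets and with $\{0\}$. Then $0\in Z_0$ and $Z_{m-1}=Z$.

Let $\mathcal V_k$ be the space of bounded Lipschitz fields on $\R^m$ tangent to the strata in $Z_k$. By uniqueness of integral curves and induction on $k$, their flows preserve $Z_k$. Multiplying by a fixed cutoff and using (F1) gives
\begin{equation}\label{Dq}
\|Dq(\lambda)V(\lambda)\|\le C\|V\|_L\quad\text{for }V\in\mathcal V_{m-1},\ \lambda\in[-\tfrac12,\tfrac32]^m\setminus Z .
\end{equation}

\emph{Step 1: norms.} Put $\ell=\log(1/\delta)$, which we take to be large. For $\lambda\in[0,1]^m$ define
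\[
r_k=\delta+\dist(\lambda,Z_k),\qquad
N_k(\xi)=\inf_{V\in\mathcal V_k}\Big(\|V\|_L+\frac{\|\xi-V(\lambda)\|}{r_k}\Big).
\]
Fields in $\mathcal V_0$ vanish on $Z_0$, so $N_0(\xi)=\|\xi\|/r_0$. Moreover,
\begin{equation}\label{norms}
\|\xi\|/C\le N_{k-1}(\xi)\le N_k(\xi)\le\|\xi\|/r_k,\qquad r_kN_k\le Cr_{k-1}N_{k-1}.
\end{equation}
For the last inequality, take $V\in\mathcal V_{k-1}$ and extend its restriction to $Z_{k-1}$ to a field $\tilde V\in\mathcal V_k$. Then $\|\tilde V(\lambda)-V(\lambda)\|\le Cr_{k-1}\|V\|_L$. The other inequalities follow from the definition.

\emph{Step 2: potentials.} Put $a=k+1-1/\ell$, $y=x-\lambda$ and $R=(\|y\|^2+\delta^2)^{1/2}$. All integrals below are over $x\in Z_k$ with respect to $\mathcal H^k$. Define
\[
\psi_k(\lambda)=\int\frac{R^{2-a}}{2-a},\qquad
H_k=\nabla^2\psi_k=\int R^{-a}\Big(I-a\frac{yy'}{R^2}\Big).
\]
We have $e^{-1}\le R^{1/\ell}\le C$. Summing (F3) over dyadic shells gives
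\begin{equation}\label{shell}
\int R^{1-a}\le C\ell,\qquad\int R^{-a}\le C/r_k .
\end{equation}
Thus $\|\nabla\psi_k\|\le C\ell$ and $\|H_k\|\le C/r_k$. We claim that
\begin{equation}\label{Hup}
\|H_k\xi\|\le C\ell N_k(\xi).
\end{equation}
It suffices to show $\|H_kV(\lambda)\|\le C\ell\|V\|_L$ for $V\in\mathcal V_k$. With $F(x)=R^{-a}y$,
\[
H_kV(\lambda)=\int DF(x)\,(V(\lambda)-V(x))+\int DF(x)\,V(x).
\]
The first integral is bounded as required by (\ref{shell}). The second is the derivative at $s=0$ of $\int F\circ\varphi_s$, where $\varphi_s$ is the flow of $V$. This flow preserves $Z_k$ and distorts $\mathcal H^k$ by a factor of at most $e^{k|s|\|V\|_L}$. So the second integral has norm at most $k\|V\|_L\int\|F\|\le C\ell\|V\|_L$.

\emph{Step 3: estimates near a stratum.} Suppose $k\ge1$ and $r_k\le r/\ell^3$, where $r=r_{k-1}$. The ball $\|y\|\le r/2$ is at distance at least $r/4$ from $Z_{k-1}$, so $Z_k$ is a $k$-manifold there. Let $\Pi_x$ be the orthogonal projection on its normal space at $x$. Let $x_0$ be a nearest point of $Z_k$ to $\lambda$, and put $\Pi=\Pi_{x_0}$. We prove
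\begin{gather}
\|\Pi\xi\|\le CrN_{k-1}(\xi),\qquad N_k(\xi-\Pi\xi)\le CN_{k-1}(\xi),\label{split}\\
\nu'H_k\nu\ge1/(C\ell r_k)\quad\text{for unit vectors }\nu=\Pi\nu.\label{pos}
\end{gather}

Since $\Pi V(x_0)=0$ for $V\in\mathcal V_k$, we have $\|\Pi\xi\|\le r_kN_k(\xi)$. With (\ref{norms}), this gives the first part of (\ref{split}). It also shows that $\zeta=\xi-\Pi\xi$ satisfies $N_{k-1}(\zeta)\le CN_{k-1}(\xi)$. Given $V\in\mathcal V_{k-1}$, apply (F2) to the field equal to $V$ on $Z_{k-1}$ and to $\zeta$ at $x_0$. The extension $\tilde V$ satisfies
\[
\|\tilde V\|_L\le C\big(\|V\|_L+\|\zeta-V(\lambda)\|/r\big),\qquad\|\zeta-\tilde V(\lambda)\|\le r_k\|\tilde V\|_L .
\]
Hence $N_k(\zeta)\le CN_{k-1}(\zeta)$, proving (\ref{split}).

Next apply (F2) to the field that vanishes on $Z_{k-1}$ and equals a unit tangent vector at $x$. Its extension has norm at most $C/r$. Therefore, within the ball,
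\begin{equation}\label{curv}
\|\Pi_x-\Pi_{\tilde x}\|\le C\|x-\tilde x\|/r .
\end{equation}
Let $0\le\chi\le1$ be a smooth cutoff supported in $\|y\|<r/2$, equal to $1$ on $\|y\|\le r/4$, with $\|\nabla\chi\|\le C/r$. Since $\|x-x_0\|\le2\|y\|$, (\ref{curv}) gives $(\nu'y)^2\le\|\Pi_xy\|^2+C\|y\|^3/r$ in the ball. Using (\ref{shell}) and $1-\chi\le4\|y\|/r$, we obtain
\[
\nu'H_k\nu\ge\int\chi R^{-a}\Big(1-a\frac{\|\Pi_xy\|^2}{R^2}\Big)-\frac{C\ell}{r}.
\]
By (\ref{curv}), the tangent field $y-\Pi_xy$ has divergence $k+O(\|y\|/r)$ on $Z_k$. The divergence theorem for $\chi R^{-a}(y-\Pi_xy)$ therefore gives
\[
0\ge\int\chi R^{-a}\Big(k-a\frac{\|y-\Pi_xy\|^2}{R^2}\Big)-\frac{C\ell}{r}.
\]
Add the two inequalities. Since $\|y\|\le R$ and $k+1-a=1/\ell$,
\[
\nu'H_k\nu\ge\frac1\ell\int\chi R^{-a}-\frac{C\ell}{r}.
\]
By (\ref{curv}), $Z_k$ contains a $1$-Lipschitz graph over the tangent disc of radius $r_k/2$ at $x_0$. On this graph $\chi=1$ and $R\le3r_k$, so the last integral is at least $1/(Cr_k)$. Now $r\ge\ell^3r_k$ gives (\ref{pos}).

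\emph{Step 4: a linear algebra estimate.} Let $E$ be symmetric positive definite, $\Pi$ an orthogonal projection and $N$ a norm. Suppose that, for some $M\ge1$, $r>0$ and all $\xi$,
\[
N(\xi)\le\|E\xi\|\le MN(\xi),\qquad N(\xi)\le\|\xi\|/r,\qquad\|\Pi\xi\|\le CrN(\xi).
\]
Then, whenever $\mu=\Pi\mu$ and $\mu'\xi\ge0$,
\begin{equation}\label{lin}
\|\mu\|+N(\xi)\le CM\|E\xi+\mu\| .
\end{equation}
Indeed, put $g=E\xi+\mu$. Since $\|E\|\le M/r$,
\[
\frac rM\|\mu\|^2\le\mu'E^{-1}\mu\le\mu'E^{-1}g\le Cr\|\mu\|N(E^{-1}g)\le Cr\|\mu\|\|g\| .
\]
This bounds $\|\mu\|$, and $N(\xi)\le\|g\|+\|\mu\|$ completes the estimate.

\emph{Step 5: combining the potentials.} We show by induction that there are $b_k\ge1$, depending only on $k$, and a combination $\Psi_k$ of $\psi_0,\dots,\psi_k$ with coefficients in $(0,\ell^{b_k}]$, whose Hessian is positive definite on $[0,1]^m$ and satisfies
\begin{equation}\label{hess}
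N_k(\xi)\le\|\nabla^2\Psi_k\,\xi\|\le\ell^{b_k}N_k(\xi).
\end{equation}
For $k=0$, the eigenvalues of $H_0$ lie in $[1/(C\ell r_0),C/r_0]$, so $\Psi_0=\ell^2\psi_0$ works.

For $k\ge1$, put $E=\nabla^2\Psi_{k-1}$, $M=\ell^{b_{k-1}}$ and $\sigma=1/(M\ell^5)$. Let $0\le s\le\sigma$. If $r_k>r_{k-1}/\ell^3$, then $N_k\le C\ell^3N_{k-1}$ by (\ref{norms}). Hence (\ref{Hup}) gives
\[
\|(E+sH_k)\xi\|\ge N_{k-1}(\xi)/2\ge N_k(\xi)/(C\ell^3).
\]

Otherwise Step 3 applies. Put $\mu=\Pi H_k\Pi\xi$. By (\ref{pos}), $\mu'\xi\ge0$ and $\|\Pi\xi\|\le C\ell r_k\|\mu\|$. By (\ref{Hup}) and (\ref{split}),
\[
\|H_k(I-\Pi)\xi\|\le C\ell N_{k-1}(\xi)\le C\ell\|\xi\|/r .
\]
Transposing gives $\|(I-\Pi)H_k\|\le C\ell/r$. Therefore
\[
\|H_k\xi-\mu\|\le\|H_k(I-\Pi)\xi\|+\|(I-\Pi)H_k\Pi\xi\|\le C\ell N_{k-1}(\xi).
\]
Apply (\ref{lin}) with $N=N_{k-1}$ and $s\mu$ in place of $\mu$. Since $sM\ell\le\ell^{-4}$, the error term can be absorbed, leaving
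\[
s\|\mu\|+N_{k-1}(\xi)\le CM\|(E+sH_k)\xi\| .
\]
Also $N_k(\xi)\le CN_{k-1}(\xi)+C\ell\|\mu\|$, by (\ref{norms}) and (\ref{split}).

In both cases $E+sH_k$ is nonsingular for all $s\in[0,\sigma]$, so it stays positive definite. In both cases also
\[
\frac{\sigma}{CM\ell}N_k(\xi)\le\|(E+\sigma H_k)\xi\|\le CMN_k(\xi).
\]
Thus $\Psi_k=M^2\ell^7(\Psi_{k-1}+\sigma\psi_k)$ completes the induction.

\emph{Step 6: the function $G$.} Write $\Psi=\Psi_{m-1}$, $N=N_{m-1}$ and $M=\ell^{b_{m-1}}$. Let $\Lambda(u)$ maximize $\lambda'u-\Psi(\lambda)$ over $[0,1]^m$. By (\ref{norms}) and (\ref{hess}), $\Psi$ is strongly convex and $\Lambda$ is $C$-Lipschitz. We claim that, as $u$ moves along a segment at unit speed,
\begin{equation}\label{speed}
N(\dot\Lambda)\le CM\quad\text{almost everywhere},
\end{equation}
where $N$ is taken at the point $\Lambda(u)$.

Write $u=\nabla\Psi(\Lambda)+\nu$, where $[\nu]_j=0$ unless $[\Lambda]_j\in\{0,1\}$. Let $\Pi$ project on the coordinates with $[\Lambda]_j\in\{0,1\}$. At a point of differentiability,
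\[
\dot u=\nabla^2\Psi\,\dot\Lambda+\dot\nu,\qquad\Pi\dot\Lambda=0,\qquad\Pi\dot\nu=\dot\nu .
\]
The facets are unions of strata, so $\Pi V(\Lambda)=0$ for $V\in\mathcal V_{m-1}$. Hence $\|\Pi\xi\|\le r_{m-1}N(\xi)$, and (\ref{lin}) gives (\ref{speed}).

Fix $u_0$. By (F3), the $\delta$-neighborhood of $Z$ has volume at most $C\delta s^{m-1}$ in any ball of radius $s\ge\delta$. So there is $h$ with $\|h\|\le C\delta$ and $\dist(\Lambda(u_0)+h,Z)\ge\delta$. Put $\rho(u)=\dist(\Lambda(u)+h,Z)$.

Wherever $\rho\ge\delta/2$, we have $r_{m-1}\le C\rho$. By (\ref{speed}) there is then $V\in\mathcal V_{m-1}$ with $\|V\|_L\le CM$ and $\|\dot\Lambda-V(\Lambda+h)\|\le CM\rho$. Adding a field supported in the ball of radius $\rho$ around $\Lambda+h$, we may assume that $V(\Lambda+h)=\dot\Lambda$, still with $\|V\|_L\le CM$. The flow of $V$ preserves $Z$, so $|\dot\rho|\le CM\rho$. By (\ref{Dq}), the derivative of $q(\Lambda+h)$ has norm at most $CM$.

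Gr\"onwall's inequality now shows that $\rho\ge\delta/2$ on a ball of radius $1/(CM)$ around $u_0$. On this ball $q(\Lambda(\cdot)+h)$ is $CM$-Lipschitz. Take $\kappa=CM$ with $C$ large, and set
\[
G(u)=\max_{\lambda\in[0,1]^m}\big\{\lambda'u-\kappa(\Psi(\lambda)-\Psi(0))\big\}.
\]
Then $\nabla G(u)=\Lambda(u/\kappa)$ is $1$-Lipschitz, and (b) follows with $u_0=c/\kappa$. Finally, $\|\nabla\Psi\|\le CM\ell$ gives the bound in (a) with $b=2b_{m-1}+2$.

\subsection*{Proof of Theorem \ref{thm:core}}
Write $X=\{x:\Gamma x\le\gamma\}$ with $\|\Gamma\|\le1$. By Theorem~\ref{thm:char} and (\ref{half}), $v(\Gamma'\lambda)\le\lambda'\gamma$ for all $\lambda\ge0$.

In an epoch $[T,2T)$, apply Lemma~\ref{lem:pot} to $q(\lambda)=p(\Gamma'\lambda)$ with $\delta=1/T$. This is possible for $T\ge T_0$, where $T_0$ depends only on the game and $X$. For $T<\max(T_0,\tau)$ the players act arbitrarily. Otherwise they run the sweep with $K=\lceil\sqrt{T/\tau}\rceil$. Put
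\[
W=D+\tau,\qquad U_t(x)=(\Gamma x-t\gamma)/W,
\]
so that $\sqrt{\tau T}\le W\le C\sqrt{\tau T}$. Player $i$ plays its part of
\[
q\big(\nabla G(U_t(tw_i(t)))+h_{U_t(c_i)}\big).
\]

Suppose that all centers equal $c$. Write $h=h_{U_t(c)}$ and $\lambda=\nabla G(U_t(z(t)))$. The points $U_t(tw_i(t))$ are within $\tau/W$ of $U_t(z(t))$, and all these points lie in the unit ball around $U_t(c)$. By property (b), each player's mixed action is within $\tau/W$ of its part of $q(\lambda+h)$. Since $\phi$ is multilinear, the profile $\pi$ actually played satisfies, for every $s_0$,
\[
\lambda'(\Gamma\phi(\pi,s_0)-\gamma)\le v(\Gamma'\lambda)-\lambda'\gamma+2\|h\|+C\tau/W\le C(1/T+\tau/W).
\]
As $\nabla G$ is $1$-Lipschitz, the expected increase of $WG(U_t(z(t)))$ in such a round is at most $C(1/T+\tau/W)$. There are at most $2d\sqrt{\tau T}$ other rounds in the epoch, and each adds at most $C$.

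By property (a), this potential differs from
\[
L(t)=\sum_j\max([\Gamma z(t)-t\gamma]_j,0)
\]
by at most $W\log^bT$. Hence
\[
\E L(t)\le\E L(T)+C\sqrt{\tau T}\log^bT\qquad(T\le t\le2T).
\]
Summing over epochs, and using $L(t)\le Ct$ for the initial ones, gives $\E L(t)\le C\sqrt{\tau t}\log^b(t+2)$. Hoffman's bound \cite{Hof} gives $\dist(z(t)/t,X)\le CL(t)/t$. Lemma~\ref{lem:cons} completes the proof for $t\ge\tau$, and $\err(t)\le2$ covers $t<\tau$.

\end{document}
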